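# Testing Heuristics on NK Fitness Landscapes Without Knowing the Optimum

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider additively decomposable fitness functions with an arbitrary dependence structure and $M$ table entries drawn independently from a log-concave density. Kauffman's *NK* landscapes are the main example. Run a heuristic on such a function, redraw one random entry, and run it again. Let $\eta$ be the probability that the second answer is fitter than the first on the original function, and let $\varepsilon$ be the probability that the heuristic misses the global optimum. For every heuristic that is unbiased under renaming of symbols, we prove
$$\eta\le\varepsilon\le O\big(M^3\eta^{1/4}\log(2/\eta)\big).$$
Any heuristic can be made unbiased without changing $\varepsilon$. This gives a test that uses polynomially many runs and no knowledge of any optimum. It rejects when $\varepsilon$ exceeds a given bound and accepts when $\varepsilon$ is below a polynomially smaller bound. The result also covers Gaussian spin glasses and the traveling salesman problem with independent lengths from a log-concave density. We give an analogue for probabilistic models of Gaussian landscapes, and show that a black-box proof of NP-hardness for most uniform tables would yield an instance checker for SAT.

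## 1 Introduction

To learn whether an optimization method succeeds on a class of fitness functions, one normally compares its answers with the true optima. This is possible only where some other method is already known to succeed. We show that on *NK* landscapes a method can be compared with itself instead.

An *additively decomposable* fitness function on strings in $\Sigma^N$ is a sum of components, each given by a table indexed by the symbols at a few positions. We call the choice of these positions the *structure*. In the *NK* landscapes of Kauffman (1993), there are $N$ tables, each reads $K+1$ positions, and the entries are independent and uniform on $[0,1]$.

Thompson and Wright (1996), and independently Weinberger (1995), proved that optimization is polynomial for adjacent structures with fixed $K$, and NP-complete for general structures with $K\ge2$. Their hard instances have specially chosen tables. Thompson and Wright posed the problem of characterizing which methods succeed on such functions, and suggested that the hard instances might be statistically rare.

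We give a characterization for random tables. Say that a heuristic *contradicts itself* if, after one entry is redrawn, it returns a string that beats its original answer on the original tables. Here is an example with a single table.

| $a_0a_1$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| original | 0.70 | 0.10 | 0.20 | 0.90 |
| one entry redrawn | 0.05 | 0.10 | 0.20 | 0.90 |

A hill-climber may stop at 00 on the original table. On the second table it reaches 11, which exposes the first answer as wrong.

An exact method never contradicts itself. Our main result, Theorem 4.1, is a quantitative converse. If the entries have a log-concave density, and the heuristic does not favor particular names for the symbols, then it can avoid contradicting itself only by finding the global optimum on almost all tables. The loss is polynomial in the number of entries. Nothing is assumed about the structure or about the running time of the heuristic.

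One might expect the opposite. A rugged landscape has exponentially many peaks, and one entry has little effect on any of them. It seems that a heuristic could keep to a high but inferior peak and never be exposed. The theorem shows that it cannot do so consistently across the space of tables.

Testing a program against itself goes back to Blum, Luby and Rubinfeld (1993), whose tests rest on algebraic identities. For general NP problems, Mahmoody and Xiao (2010) give a tester that needs trusted advice about the input distribution, in the manner of Feigenbaum and Fortnow (1993). In our setting the corresponding advice is the expected optimum of each structure. We know of no earlier polynomial test for general *NK* structures that does without it.

The absence of contradictions is closely related to truthfulness in mechanism design, where exact rigidity and local-to-global theorems are known (Roberts, 1979; Archer and Kleinberg, 2014). Those theorems assume that the condition holds everywhere. Here it may fail on a set exponentially larger than the set of tables on which any one string is optimal.

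## 2 Applications

**Benchmarks.** Experiments on *NK* landscapes with random structure have relied on branch and bound to supply the optima (Pelikan, 2008). Theorem 4.7 removes this need in principle. If a fast heuristic fails on a sufficiently small inverse-polynomial fraction of tables, then its reliability can be established in polynomial time.

**Improvement.** The noising method of Charon and Hudry (1993) searches on perturbed data and evaluates the results on the true data. Theorem 4.1 shows that a very simple version of this improves every unbiased heuristic that has room for improvement. Take the better of its answers before and after redrawing one entry. With uniform tables and failure probability $\varepsilon$, the result is strictly fitter with probability $\Omega(\varepsilon^4/M^{12})$.

**Other problems.** The proof uses only linearity in the entries, log-concavity, and symmetry among the solutions. It therefore applies to an Ising spin glass with Gaussian couplings on any graph: give each edge one entry for agreement and one for disagreement. It also applies to the traveling salesman and heaviest $k$-subgraph problems on a complete graph with independent edge weights from a log-concave density.

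## 3 Formalization

Let $X\subseteq\{0,1\}^M$ be a set of at least two *solutions*. Let $\Gamma$ be a group of permutations of the $M$ coordinates that preserves $X$ and is transitive on $X$. All solutions then have the same number $n$ of ones. An *instance* is a vector $w\in\mathbb R^M$ of entries, and the fitness of $x$ is
$$f_w(x)=\langle w,x\rangle .$$

For an additively decomposable function, the coordinates are the table entries, and a string is identified with the indicator of the entries that it reads. We regard $\Sigma$ as a cyclic group and let $\Gamma=\Sigma^N$ shift the symbols at each position. For an *NK* landscape, $M=N|\Sigma|^{K+1}$ and $n=N$. For the other examples of Section 2, $\Gamma$ consists of spin flips or of vertex permutations.

The entries are independent with a common density $p$. We assume that $p$ is *log-concave*, meaning that $p((1-t)u+tv)\ge p(u)^{1-t}p(v)^t$ for $0<t<1$. The uniform, Gaussian and exponential densities qualify. Let $\mu$ be the law of $w$. For almost every $w$, distinct solutions have distinct fitnesses.

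A *heuristic* $A$ assigns to each instance a random solution $A(w)$, whose law is a Borel function of $w$. Different runs use independent randomness. The heuristic is *unbiased* if $A(\gamma w)$ has the same law as $\gamma A(w)$ for every $\gamma\in\Gamma$. Its *failure rate* is
$$\varepsilon=\Pr\big[f_w(A(w))<\max_{x\in X}f_w(x)\big].$$
For any $A$, the heuristic $\gamma^{-1}A(\gamma w)$ with uniformly random $\gamma$ is unbiased and has the same failure rate.

For a set $J$ of coordinates, let $w'$ be obtained from $w$ by redrawing the entries in $J$, and put
$$\eta_J=\Pr\big[f_w(A(w'))>f_w(A(w))\big].$$
In subscripts we write $i$ for $\{i\}$ and $ik$ for $\{i,k\}$. The *contradiction rate* is $\eta=\frac1M\sum_i\eta_i$. All constants in $O(\cdot)$ are absolute, and logarithms are natural.

## 4 A Polynomial Test

**Theorem 4.1** *If the entries are independent with a common log-concave density, then every unbiased heuristic satisfies*
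$$\eta\le\varepsilon\le O\big(M^3\eta^{1/4}\log(2/\eta)\big),$$
*where the right side is zero for $\eta=0$. For uniform entries the logarithm can be omitted.*

The first inequality holds because an optimal answer cannot be beaten. Unbiasedness is needed, since a constant heuristic has $\eta=0$. Some power of $M$ is also needed. On a binary landscape with $K=0$, choosing the worse symbol at the first position and the better symbol elsewhere gives $\varepsilon=1$ and $\eta\le2/M$.

The idea of the proof is to fix a solution $x_0$ and compare the set $D$ of instances where the heuristic returns $x_0$ with the set $C$ where $x_0$ is optimal. By symmetry they have equal measure. We show that a step of size $t$ from $D$ toward $C$ leaves $D$ with probability of order only $t^2$, for a suitable small $t$. A convexity inequality then forces the two sets to nearly coincide.

We first fix some parameters. Let $0<r\le1/(8M)$ satisfy $\eta\le r^4$. If there is no such $r$, the theorem is trivial. Rescale the entries so that $\sup p=1$. Let $I$ be the interval left after removing probability $2r$ from each tail, and let $Q=I^M$. Then $\mu(Q)\ge1-4Mr\ge1/2$.

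We need a number $L\ge1$ such that
$$|I|\le L\quad\text{and}\quad p\ge e^{-L}\text{ on }I. \tag{1}$$
For uniform entries take $L=1$. In general, let $F$ be the distribution function. The function $p\circ F^{-1}$ is concave on $(0,1)$, since its derivative is $(\log p)'\circ F^{-1}$. It is nonnegative with supremum 1, so $p(F^{-1}(s))\ge\min(s,1-s)$. It follows that $L=2\log(1/(2r))$ satisfies (1).

It is enough to prove $\varepsilon=O(M^3Lr)$. We then take $r=\eta^{1/4}$, or let $r\to0$ if $\eta=0$.

### 4.1 Lines and planes

**Lemma 4.2** *For $i\ne k$, we have $\eta_{ik}\le2\eta_i+3\eta_k$.*

*Proof.* Let $u$ be $w$ with entries $i$ and $k$ redrawn. Let $v$ be $u$ with entry $k$ restored, and let $v'$ be $u$ with entry $i$ restored. Put $x=A(u)$, $y=A(v)$, $z=A(v')$ and $a=A(w)$. Except with probability $2\eta_i+3\eta_k$, all of the following hold:
$$f_w(a)\ge f_w(y),\qquad f_{v'}(z)\ge f_{v'}(x),$$
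$$f_u(x)\ge f_u(y),\qquad f_v(y)\ge f_v(x),\qquad f_w(a)\ge f_w(z).$$
We show that they imply $f_w(a)\ge f_w(x)$. If $x=y$, this is the first inequality. Otherwise the third and fourth are almost surely strict, so $d=w_k-u_k$ satisfies $d(y_k-x_k)>0$. Since coordinates are 0 or 1, it follows that $d(z_k-x_k)\ge0$. Hence
$$f_w(z)-f_w(x)=f_{v'}(z)-f_{v'}(x)+d(z_k-x_k)\ge0,$$
and the fifth inequality finishes the proof. □

Let $J$ have one or two elements, and fix the entries of $w$ outside $J$. Let $\pi$ be the law of the answer when the entries in $J$ are drawn at random. Divide $X$ into at most $2^{|J|}$ *classes* according to the coordinates in $J$. Fitness differences within a class do not depend on the entries in $J$.

From each class take the solution of greatest probability under $\pi$, and keep it if that probability is at least $r^2$. Call the resulting list $P_J(w)$. It depends only on the entries outside $J$. Let $b_J(w)$ be its fittest member at $w$, or a dummy symbol if the list is empty. Finally, let $a(w)$ be the most probable value of $A(w)$.

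Ties in probability are broken by fitness, and ties in fitness by a fixed order on $X$. The latter occur only on a null set, so these definitions respect the action of $\Gamma$ almost everywhere.

**Lemma 4.3** *Let $\delta_J=\Pr[A(w)\ne b_J(w)]$. Then $\sum_i\delta_i=O(Mr^2)$ and $\sum_{i\ne k}\delta_{ik}=O(M^2r^2)$.*

*Proof.* Let $\pi_c$ be the probability of class $c$, and $\pi_c^*$ that of its most probable member. If $A(w)$ and $A(w')$ are distinct members of one class, then one of them is the fitter on both instances. This is a contradiction in one of the two orders, so
$$\mathbb E\sum_c\pi_c(\pi_c-\pi_c^*)\le2\eta_J .$$
By the Cauchy–Schwarz inequality, the probability $\mathbb E\sum_c(\pi_c-\pi_c^*)$ that $A(w)$ is not the most probable member of its class is at most $\sqrt{8\eta_J}$. The probability that it is that member but was not kept is at most $4r^2$.

If $A(w)$ belongs to $P_J(w)$ and differs from $b_J(w)$, then $b_J(w)$ beats it, and $A(w')=b_J(w)$ with conditional probability at least $r^2$. This case therefore has probability at most $\eta_J/r^2$. Altogether,
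$$\delta_J\le\sqrt{8\eta_J}+4r^2+\eta_J/r^2 .$$
The average of $\eta_i$ is at most $r^4$, and by Lemma 4.2 the average of $\eta_{ik}$ is at most $5r^4$. Concavity of the square root gives the result. □

### 4.2 Regular instances

The *$i$-leaders* of a list are its fittest member with $x_i=0$ and its fittest member with $x_i=1$. They are *close* if both exist and their fitnesses differ by at most $r$.

Call $w$ *$i$-regular* if $a(w)=b_i(w)$. For $k\neq i$, call $w$ *$(i,k)$-regular* if both of the following hold.

(a) If either of $P_i(w)$ and $P_{ik}(w)$ has close $i$-leaders, then the other list has the same two $i$-leaders.

(b) No three members of $P_{ik}(w)$ have fitnesses within $2r$ of one another.

The bound for (b) below is a two-coordinate form of the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

**Lemma 4.4** *The probability that $w$ is not $i$-regular is at most $2\delta_i$. The probability that $w$ lies in $Q$ and is not $(i,k)$-regular is at most $4(\delta_i+\delta_{ik})+64r^2$.*

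*Proof.* Since $a(w)$ is the most probable answer,
$$\Pr[A(w)\ne a(w)]\le\delta_i . \tag{2}$$
This gives the first statement.

For (a), fix every entry except $w_i$. This fixes both lists and their $i$-leaders. If a list has two $i$-leaders, their fitness difference is $w_i-\tau$ for some threshold $\tau$. Condition (a) can fail only when $w_i$ is within $r$ of one of at most two thresholds, which has probability at most $4r$.

Suppose that (a) does fail for some $w_i\in I$. Then one list has $i$-leaders $x,y$ whose threshold is within $r$ of $I$, and one of them, say $x$, is not an $i$-leader of the other list. Since $p\le1$, each side of the threshold has probability at least $r$. On one side $x$ is the fittest member of the first list, while it is never the fittest member of the other. Thus $b_i\ne b_{ik}$ with conditional probability at least $r$. Averaging over the fixed entries, the probability that $w\in Q$ and (a) fails is at most
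$$4\Pr[b_i\ne b_{ik}]\le4(\delta_i+\delta_{ik}).$$

For (b), fix the entries outside $\{i,k\}$. Three members of $P_{ik}$ lie in three different classes. One of these classes differs from the second only in coordinate $i$, and from the third only in coordinate $k$. If the three fitnesses are within $2r$, then each of $w_i$ and $w_k$ lies in a fixed interval of length $4r$. There are at most four triples, so the probability is at most $64r^2$. □

The next lemma lets us follow a nearly tied pair while the other entries change.

**Lemma 4.5** *Let $v$ and $v'$ differ only in entry $k\ne i$, and by at most $r$. Suppose that $P_i(v)=\{x,y\}$ with $x\neq y$, and that the fitnesses of $x$ and $y$ are within $r$ at both $v$ and $v'$. If $v$ is $(i,k)$-regular, then $x,y\in P_{ik}(v')$. If $v'$ is also $(i,k)$-regular, then $P_i(v')=\{x,y\}$.*

*Proof.* By (a), $x$ and $y$ are the $i$-leaders at $v$ of the list $P_{ik}(v)=P_{ik}(v')$. By (b), every other member is more than $2r$ below the fitter of them, and hence more than $r$ below both. Passing to $v'$ changes each fitness difference by at most $r$. So $x$ and $y$ are close $i$-leaders of $P_{ik}(v')$ at $v'$. Now apply (a) at $v'$, and recall that $P_i(v')$ has at most two members. □

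### 4.3 A step toward optimality

Fix $x_0\in X$, and define
$$D=\{w\in Q:a(w)=x_0\},\qquad C=\{w\in Q:x_0\text{ maximizes }f_w\}.$$
By symmetry,
$$\mu(D)=\mu(C)=\mu(Q)/|X|\ge1/(2|X|). \tag{3}$$

A Borel map $T:Q\to Q$ is *triangular* if each $T_k$ depends only on $w_1,\dots,w_k$ and is nondecreasing in $w_k$. For such a map and any Borel function $h\ge0$,
$$\int_Q h(T(w))\prod_k\partial_kT_k(w)\,dw\le\int_Qh(w)\,dw. \tag{4}$$
This is the one-variable inequality for monotone substitutions, applied to $w_M,w_{M-1},\dots,w_1$ in turn.

**Lemma 4.6** *Let $T$ be triangular, with $T(w)\in C$ for almost every $w\in D$. Put $t=r/(ML)$ and $S(w)=(1-t)w+tT(w)$. Then*
$$\mu\{w\in D:S(w)\notin D\}=O(M^2r^2)\,\mu(C).$$

*Proof.* The set $D$ may be exponentially small, so we cannot discard all irregular instances. We discard only those where $x_0$ appears in a relevant list. Let
$$E_i=\{v\in Q:\ v\text{ is not }i\text{-regular, and }x_0\in\{a(v)\}\cup P_i(v)\},$$
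$$E_{ik}=\{v\in Q:\ v\text{ is not }(i,k)\text{-regular, and }x_0\in P_i(v)\cup P_{ik}(v)\}.$$
By symmetry, the sums $\sum_i\mu(E_i)$ and $\sum_{i\ne k}\mu(E_{ik})$ do not depend on $x_0$. As $x_0$ ranges over $X$, a given $v$ belongs to $E_i$ at most three times and to $E_{ik}$ at most six times. Lemmas 4.3 and 4.4 therefore give
$$\sum_i\mu(E_i)=\frac{O(Mr^2)}{|X|},\qquad\sum_{i\ne k}\mu(E_{ik})=\frac{O(M^2r^2)}{|X|}. \tag{5}$$

We go from $w$ to $S(w)$ one entry at a time, along the path
$$w^{(k)}=(S_1(w),\dots,S_k(w),w_{k+1},\dots,w_M),\qquad0\le k\le M.$$
The path lies in $Q$, and each step has length at most $tL=r/M$.

The map $w\mapsto w^{(k)}$ is triangular, with diagonal derivatives at least $1-t$. By log-concavity, (1), and $p\le1$, we have $p(S_j(w))\ge e^{-tL}p(w_j)$. Also $(1-t)^Me^{-tLM}\ge(1-r)e^{-r}\ge1/2$. So (4) gives, for every Borel set $E\subseteq Q$,
$$\mu\{w\in Q:w^{(k)}\in E\}\le2\mu(E). \tag{6}$$
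In particular, for almost every $w$ there are no fitness ties at any $w^{(k)}$.

Call $w\in D$ *exceptional* if some $w^{(k)}$ lies in some $E_i$, or if for some $i\ne k$ one of $w^{(k-1)},w^{(k)}$ lies in $E_{ik}$. Include also the null set where $T(w)\notin C$ or some $w^{(k)}$ has a fitness tie. By (3), (5) and (6), the exceptional set has measure at most
$$2(M+1)\sum_i\mu(E_i)+4\sum_{i\ne k}\mu(E_{ik})=O(M^2r^2)\,\mu(C).$$

Let $w\in D$ be nonexceptional. We show that $a(S(w))=x_0$. If $a(w^{(k)})=x_0$ for all $k$, we are done. Otherwise let $i$ be the first index with $y=a(w^{(i)})\ne x_0$.

Since $a(w^{(i-1)})=x_0$ and $w^{(i-1)}\notin E_i$, we have $b_i(w^{(i-1)})=x_0$. Hence $x_0$ belongs to $P_i(w^{(i-1)})=P_i(w^{(i)})$. Since $w^{(i)}\notin E_i$, we then have $b_i(w^{(i)})=y$. Thus this list is $\{x_0,y\}$, and the fitness difference of $x_0$ and $y$ changes sign at step $i$. The difference changes by at most $r/M$ per step, so its absolute value is at most $r$ along the entire path.

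We claim that $P_i=\{x_0,y\}$ at every point of the path. Suppose this holds at one end $v$ of step $k\ne i$, and let $v'$ be the other end. Since $x_0\in P_i(v)$ and $v\notin E_{ik}$, the instance $v$ is $(i,k)$-regular. Lemma 4.5 gives $x_0\in P_{ik}(v')$. Since $v'\notin E_{ik}$, it too is $(i,k)$-regular, and Lemma 4.5 gives $P_i(v')=\{x_0,y\}$. The claim follows by induction in both directions from step $i$.

At the start of the path, $b_i(w)=a(w)=x_0$, so $x_0$ is strictly fitter than $y$ at $w$. It is at least as fit as $y$ at $T(w)\in C$. By linearity, it is strictly fitter at $S(w)$. Hence $b_i(S(w))=x_0$. Since $S(w)\notin E_i$, we conclude that $a(S(w))=x_0$. □

### 4.4 Proof of Theorem 4.1

We use the transport method of Knothe (1957). For any two probability densities $h_0,h_1$ on $Q$, there is a triangular map $T$ that carries the first to the second and satisfies
$$h_0(w)=h_1(T(w))\prod_k\partial_kT_k(w) \tag{7}$$
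for almost every $w$ with $h_0(w)>0$. It is obtained by matching conditional distribution functions one coordinate at a time. See Bogachev, Kolesnikov and Medvedev (2005).

Let $R(w)=\max_xf_w(x)-f_w(x_0)$. This function is convex and nonnegative, and its zero set in $Q$ is $C$. For $\lambda\ge0$, the function
$$h(w)=e^{-\lambda R(w)}\prod_jp(w_j)$$
is log-concave, and $\int_Ch=\mu(C)$. Put
$$G=G(\lambda)=\frac1{\mu(C)}\int_Dh .$$
Then $G$ is continuous in $\lambda$, takes values in $(0,1]$, and has $G(0)=1$ by (3).

Let $T$ carry the normalized restriction of $h$ to $D$ onto its normalized restriction to $C$. Let $S$ be as in Lemma 4.6. By log-concavity, the inequality $1-t+ts\ge s^t$, and (7), almost every $w\in D$ satisfies
$$h(S(w))\prod_k\partial_kS_k(w)\ \ge\ h(w)^{1-t}\Big(h(T(w))\prod_k\partial_kT_k(w)\Big)^t=G^{-t}h(w).$$
Apply (4) to the map $S$ and the function $h\mathbf 1_D$. Since $h$ is at most the density of $\mu$, Lemma 4.6 gives
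$$G\ge G^{-t}\big(G-O(M^2r^2)\big).$$
Now $1-G^t\ge t(1-G)$ and $t=r/(ML)$. Therefore
$$G(1-G)\le\Delta,\qquad\text{where }\Delta=O(M^3Lr)\text{ does not depend on }\lambda .$$

If $\Delta\ge1/4$, then $\varepsilon\le4\Delta$ trivially. Otherwise $G(\lambda)$ is never $1/2$. By continuity it stays above $1/2$, and so $1-G(\lambda)\le2\Delta$ for every $\lambda$.

As $\lambda\to\infty$, $G(\lambda)$ tends to $\mu(D\cap C)/\mu(C)$. By symmetry, this is the probability that $a(w)$ is optimal given $w\in Q$. Using (2) and Lemma 4.3,
$$\varepsilon\le\Pr[A(w)\ne a(w)]+\Pr[w\notin Q]+2\Delta\le O(r^2)+4Mr+2\Delta=O(M^3Lr).\qquad\square$$

### 4.5 The algorithm

For $0<\varepsilon_0<1$, put
$$\eta_0=\eta_0(\varepsilon_0)=c\left(\frac{\varepsilon_0}{M^3\log(2M/\varepsilon_0)}\right)^4 .$$
By Theorem 4.1, we can choose the absolute constant $c\in(0,1)$ so that $\eta\le\eta_0$ implies $\varepsilon\le\varepsilon_0/2$. We assume that entries and elements of $\Gamma$ can be sampled.

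```
Test(A, ε₀, δ)
/// A is replaced by its unbiased version from Section 3.
  s ← ⌈12 log(1/δ) / η₀⌉
  count ← 0
  for j from 1 to s do
      draw an instance w
      w′ ← w with one uniformly chosen entry redrawn
      if f_w(A(w′)) > f_w(A(w)) then count ← count + 1
  if count ≤ s η₀ / 2 then accept else reject
```
**Algorithm 1**

**Theorem 4.7** *Let the entries be independent with a common log-concave density, let $A$ be any heuristic, and let $0<\delta\le1/2$. Algorithm 1 runs $A$ a total of $O(M^{12}\varepsilon_0^{-4}\log^4(2M/\varepsilon_0)\log(1/\delta))$ times. With probability at least $1-\delta$, it rejects if $\varepsilon>\varepsilon_0$, and it accepts if $\varepsilon\le\eta_0/8$.*

*Proof.* By Theorem 4.1, each trial is counted with probability more than $\eta_0$ in the first case, and at most $\eta_0/4$ in the second. The Chernoff bounds give error probabilities at most $e^{-s\eta_0/8}$ and $e^{-s\eta_0/12}$. □

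For uniform tables, real arithmetic is unnecessary. Truncate the entries to $b$ bits, where
$$2^b\ge32M^2/\eta_0 . \tag{8}$$
A heuristic for truncated tables is also a heuristic for real tables. Count a trial whenever the answers are distinct and the truncated fitness of the second is at least that of the first minus $n2^{-b}$. This counts every true contradiction.

The two fittest solutions are the $i$-leaders of $X$ for some $i$. So their fitnesses are within $2n2^{-b}$ with probability at most $4Mn2^{-b}\le\eta_0/8$. Outside this event, truncation preserves the unique optimum, and a trial with an optimal first answer is not counted. The two bounds in the proof above therefore still hold, and Theorem 4.7 applies to $b$-bit tables.

Combining the test with the universal search of Levin (1973) gives a method that is provably reliable, and is nearly as fast as any short program that happens to be very reliable.

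**Corollary 4.8** *Consider additively decomposable functions with uniform $b$-bit entries, where (8) holds for $\eta_0=\eta_0(\varepsilon_0/2)$. There is a single algorithm which, given $\varepsilon_0$, has failure rate at most $\varepsilon_0$ on every structure. If, on a given structure, some program of length $\ell$ runs in time $\tau$ with failure rate at most $\eta_0/8$, then the expected time of the algorithm is at most $2^\ell\tau\cdot\mathrm{poly}(M,b,1/\varepsilon_0,\ell,\log\tau)$.*

*Proof.* At stage $j=1,2,\dots$, take each program of each length $\ell'\le j$ and stop it after $2^{j-\ell'}$ steps, supplying a default answer if needed. Test it with parameters $\varepsilon_0/2$ and $\delta_j=\varepsilon_08^{-j}/2$. Run the first accepted program on the given tables.

The probability of accepting a program with failure rate above $\varepsilon_0/2$ is at most $\sum_j2^{j+1}\delta_j\le\varepsilon_0/2$. Stage $j$ costs $2^j\mathrm{poly}(M,b,1/\varepsilon_0,j)$. Each stage with $2^j\ge2^\ell\tau$ ends the search with probability at least $15/16$. □

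## 5 Probabilistic Models

Some methods construct a probability distribution on solutions, intended to approximate the *Boltzmann distribution*
$$g(x\mid w)=e^{\beta f_w(x)}/Z(w),\qquad\beta>0 .$$
A model can fit one region perfectly and omit a better one, and samples at a single instance will not reveal this. For Gaussian entries we show that its response to changes in the entries does reveal it. The bound has no dependence on $M$, and it applies to approximate optimization.

Let $\phi(x\mid w)>0$ be a distribution on $X$ that is continuously differentiable in $w$ and unbiased, so that $\phi(\gamma x\mid\gamma w)=\phi(x\mid w)$. Put $m(w)=\sum_x\phi(x\mid w)\,x$, and define
$$s(x,w)=\nabla_w\log\phi(x\mid w)-\beta\,(x-m(w)),\qquad\sigma^2=\mathbb E\,|s(x,w)|^2 ,$$
where $x$ is drawn from $\phi(\cdot\mid w)$. The number $\sigma$ is defined from the model alone, without $Z(w)$. It is zero for the Boltzmann distribution. We write $\mathrm{KL}$ for relative entropy.

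**Theorem 5.1** *For independent standard Gaussian entries, every model as above satisfies*
$$\mathbb E\,\mathrm{KL}\big(\phi(\cdot\mid w)\,\|\,g(\cdot\mid w)\big)\le\sigma^2/2+2\beta\sigma\sqrt{2n},$$
$$\mathbb E\max_yf_w(y)-\mathbb E f_w(x)\le\beta^{-1}\log|X|+2\sigma\sqrt n .$$

*Proof.* Assume $\sigma<\infty$. Let $\rho$ and $\nu$ have densities $|X|\phi(x_0\mid w)$ and $|X|g(x_0\mid w)$ with respect to $\mu$. By symmetry both are probability measures, and any $\Gamma$-invariant function $u(x,w)$ has $\mathbb E\,u(x,w)=\mathbb E_\rho\,u(x_0,w)$.

Let $T$ be the optimal map from $\rho$ to $\nu$ for quadratic cost, and let $W^2=\mathbb E_\rho|T(w)-w|^2$. We use the Gaussian above-tangent inequality (Cordero-Erausquin, 2002; Ambrosio, Gigli and Savaré, 2008, Section 10.1.1 and Theorem 10.4.9):
$$\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\rho\|\mu)\ge\mathbb E_\rho\Big\langle\nabla\log\frac{d\rho}{d\mu},\,T(w)-w\Big\rangle+\frac{W^2}2 . \tag{9}$$
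It applies because both densities are bounded, and $d\rho/d\mu$ is positive and continuously differentiable with a logarithmic gradient in $L^2(\rho)$.

Let $H(w)$ be the entropy of $\phi(\cdot\mid w)$. By symmetry, the left side of (9) is $\mathbb E_\rho[\log g(x_0\mid T(w))+H(w)]$. The gradient on the right is $\beta(x_0-m(w))+s(x_0,w)$. Symmetry also gives $\mathbb E_\rho\langle x_0-m(w),w\rangle=0$. Finally, for every $v$,
$$\beta\langle x_0-m(w),v\rangle=\log g(x_0\mid v)+H(w)+\mathrm{KL}\big(\phi(\cdot\mid w)\,\|\,g(\cdot\mid v)\big).$$
Substitute these into (9) with $v=T(w)$. The left side cancels, and the Cauchy–Schwarz inequality leaves
$$0\le\mathbb E_\rho\,\mathrm{KL}\big(\phi(\cdot\mid w)\,\|\,g(\cdot\mid T(w))\big)\le\sigma W-W^2/2\le\sigma^2/2 .$$
In particular $W\le2\sigma$.

The diameter of $X$ is at most $\sqrt{2n}$, so each $\log g(x\mid\cdot)$ is Lipschitz with constant $\beta\sqrt{2n}$. Replacing $T(w)$ by $w$ therefore costs at most $\beta\sqrt{2n}\,W$. This proves the first bound.

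The mean fitnesses under $\phi$ and $g$ are $\mathbb E_\rho\langle w,x_0\rangle$ and $\mathbb E_\nu\langle w,x_0\rangle$, which differ by at most $\sqrt n\,W$. The mean under $g$ is within $\beta^{-1}\log|X|$ of the maximum. This proves the second bound. □

On a Gaussian *NK* landscape, the expected loss per position is thus at most $\beta^{-1}\log|\Sigma|+2\sigma/\sqrt N$, for every $K$ and every structure.

Katzgraber, Palassini and Young (2001) use a Gaussian identity as a necessary condition for equilibrium in simulations, whereas Theorem 5.1 gives a sufficient condition. The law of Gaussian couplings given a sampled configuration, which corresponds to our $\nu$, is also used by Chen, Ho and Issa (2026), who exploit its log-concavity to compute free energies.

## 6 NP-Hardness

We now ask whether the hardness theorem of Thompson and Wright can be extended to random tables, with only the structure chosen by the reduction.

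An *instance checker* for SAT (Blum and Kannan, 1995) is a randomized polynomial-time procedure that is given a formula and access to a program claimed to decide SAT. With probability at least $2/3$, it must accept if the program is right on all inputs, and reject if the program is wrong on the given formula. Its existence is a long-standing open problem. The following argument is the one Mahmoody and Xiao (2010) adapted from Beigel, with Algorithm 1 as the tester.

**Theorem 6.1** *Fix a polynomial $\psi\geq2$, and consider uniform entries given to $M$ bits. Suppose that a randomized polynomial-time oracle algorithm decides SAT with probability at least $0.9$ whenever its oracle is a heuristic with failure rate at most $1/\psi(M)$ on every structure. Then SAT has an instance checker.*

*Proof.* The usual reduction from optimization to decision turns the given program into a heuristic $A$, which is exact if the program is correct. Run the oracle algorithm with oracle $A$. Before each query, test $A$ on the queried structure with $\varepsilon_0=1/\psi(M)$, choosing the values of $\delta$ to total at most $0.01$. Condition (8) fails only for bounded $M$, and there we use exhaustive search instead. Accept if all tests pass and the final answer agrees with the program.

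A correct program is accepted with probability at least $0.89$. For an arbitrary program, let $A'$ agree with $A$ on structures where its failure rate is at most $1/\psi(M)$, and be exact elsewhere. The run agrees with a run using $A'$ until one of the other structures is queried, and then the test rejects except with probability $0.01$. The run using $A'$ is correct with probability at least $0.9$. So a wrong answer is rejected with probability at least $0.89$. □

The distribution of the entries matters here. For tables of random bits, such a reduction does exist.

**Theorem 6.2** *Let the alphabet be binary and the entries be independent fair bits. There is a constant $K$ for which the following task is NP-hard under randomized reductions: for every structure whose components each read at most $K+1$ positions, find an optimum with probability at least $1/2$ over the tables.*

*Proof.* Consider three-dimensional matching with $m$ triples, where each element lies in at most three triples. The maximum matching size $m^*$ is at least $m/7$. By Kann (1991) and Arora et al. (1998), there is an $\alpha>0$ such that finding a matching of size at least $m^*-\alpha m$ is NP-hard.

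Give each element $4d$ positions. Give each triple $e$ another $s-11d$ private positions, and $s$ components that each read all $s+d$ positions of $e$. For a setting $z$ of its $12d$ element positions, let $V_e(z)$ be the largest sum of these components over the private positions. These values are independent, and $\Pr[V_e(z)=s]\le2^{-11d}$. A triple $e$ may have three kinds of defect.

1. Some $z$ has $V_e(z)<s-1$. This has probability at most $2^{12d}\exp(-s2^{-11d})$.
2. No $z$ has $V_e(z)=s$. This has probability at most $\exp(-2^d)$.
3. At some string, both $e$ and another triple meeting $e$ have value $s$. There are at most six such triples, and each pair has at most $20d$ element positions. This has probability at most $6\cdot2^{-2d}$.

Let $B$ count the defects, with weight $s$ for the first kind. Choose the constant $d$, and then the constant $s$, so that $\mathbb EB\le\alpha m/8$. Then $B\le\alpha m/2$ with probability at least $3/4$.

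A maximum matching gives a string of fitness at least $m(s-1)+m^*-B$. At an optimal string, therefore, at least $m^*-B$ triples have value $s$. Deleting those with the third defect leaves a matching of size at least $m^*-2B$. The reduction succeeds with probability at least $1/4$, which can be increased by repetition. □

By the proof of Theorem 6.1, a polynomial test for tables of fair bits would give an instance checker for SAT.

## 7 Conclusion

For independent log-concave entries and any structure, the failure rate of an unbiased heuristic is polynomially related to the rate at which it contradicts itself. The first rate is defined by a search over all strings. The second is observed by running the heuristic twice.

Thompson and Wright suggested that typical *NK* landscapes might be much easier than the worst ones. We have not given a fast optimizer, and we do not decide that question. We have shown that a very reliable optimizer, if one exists, can be recognized efficiently. We have also shown that a black-box extension of their hardness theorem to Kauffman's tables would settle the checkability of SAT.

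Algorithm 1 certifies a failure rate and not an individual answer. Its exponent is too large for practical use, and it may reject a heuristic that fails on a small constant fraction of instances. It would be useful to find the true exponents in Theorem 4.1, and to know whether redrawing many entries at once gives a more tolerant test.
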